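# Reproducibility Certifies the Accuracy of Sparse Median Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse median graph summarizes a population of networks by its $s$ most frequent edges. This manuscript asks whether such a summary can be reproducible and yet wrong. If two independent studies share on average a fraction $\rho$ of their edges, the expected fraction of correct edges is shown to lie between $2\rho-1$ and $\sqrt\rho$. Both bounds are sharp. No condition is placed on the dimension, the dependence among edges or the gaps between edge frequencies. The instability observed after randomly deleting a fraction $\epsilon$ of the subjects is then proved to yield a finite sample confidence ball. For every population, its expected radius is within a factor, depending only on $\epsilon$ and the level, of the estimation error with the remaining subjects. The logarithm of this factor is optimal up to a multiple of two as the confidence level tends to one. For independent edges, certifying a vanishing fraction of errors takes only $1+o(1)$ times as many subjects as attaining it.

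## 1 Introduction

Studies of brain connectivity often produce one undirected graph per subject and report a single graph for the group. Building on the median graphs of Jiang et al. (2001), Han et al. (2013) proposed the *sparse median graph* for this purpose. It is the graph with $s$ edges that is closest to the subjects' graphs in total Hamming distance. Their error bound involves the gap between the $s$th and $(s+1)$th largest edge counts. With thousands of candidate edges, this gap is unknown and may well be zero. Related estimators have been analyzed under specific random graph models (Banks and Carley, 1994; Meyer, 2024; Shen and Kolaczyk, 2026).

What an analyst can measure is reproducibility: how much the graph changes when it is computed from other subjects. However, reproducibility is usually regarded as necessary for accuracy and not sufficient. The classical attenuation inequality bounds validity only from above (Spearman, 1904), and stability can mislead in clustering (Ben-David et al., 2006). The error bound of stability selection requires exchangeable noise variables (Meinshausen and Bühlmann, 2010). Shah and Samworth (2013) remove that requirement by counting rarely selected variables in place of false ones, so errors that recur in most samples are not controlled. Sparse medians do make such errors: an example below has true edges that are almost never selected.

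Inference on the $s$ best of many items has its own literature. Simultaneous pairwise comparisons (Mogstad et al., 2024) pay for multiplicity, and the ordinary bootstrap can be inconsistent for ranks (Hall and Miller, 2009). Rank verification avoids a multiplicity correction in Schur-concave exponential families (Hung and Fithian, 2019) and for Gaussian data with known covariance (Sood, 2025). It verifies that a selection is exactly right, and does not bound the number of errors in one that is not. Data splitting, including the convex hull method of Kuchibhotla et al. (2024), needs few assumptions but works with estimates from a fraction of the sample. In other high dimensional problems, confidence balls that adapt to the unknown estimation error need not exist at all (Li, 1989; Nickl and van de Geer, 2013).

This manuscript shows that a sparse median graph cannot be reproducibly wrong in aggregate. The exact relation between its reproducibility and its accuracy is determined over all distributions on graphs. A confidence ball is constructed that is valid for all of these distributions and adapts to each of them, and a lower bound is given on the price of this adaptation. To our knowledge, neither result was previously available for any top-$s$ selection problem with arbitrarily dependent binary data. The form of the sparsity constraint matters, since the conclusion fails when the degree is constrained as well.

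Section 2 fixes notation and collects two facts on sums of independent variables. The model is described in Section 3 and the procedures in Section 4. Section 5 contains the main results and their proofs. Consequences for group comparisons are drawn in Section 6, and limitations are discussed in Section 7.

## 2 Background

A graph on $d$ nodes is identified with its edge set. The Hamming distance $\|\mathcal A-\mathcal B\|_H$ is the size of the symmetric difference $\mathcal A\triangle\mathcal B$. Fix $1\le s<\binom d2$, and call a graph with exactly $s$ edges an *$s$-graph*. For two $s$-graphs, $\|\mathcal A-\mathcal B\|_H=2|\mathcal A\setminus\mathcal B|$. The standard normal distribution function is denoted by $\Phi$.

### 2.1 Sparse Median Graphs

Given graphs $\mathcal G^1,\dots,\mathcal G^T$, let $\zeta_e$ be the number of them that contain the edge $e$. Order all possible edges by decreasing $\zeta_e$, breaking ties uniformly at random, and write $e\succ f$ if $e$ precedes $f$. The first $s$ edges form the *sample sparse median* $\widehat{\mathcal G}$. It minimizes $\sum_t\|\mathcal G-\mathcal G^t\|_H$ over $s$-graphs (Han et al., 2013, Proposition 3.3). For an empty sample, $\widehat{\mathcal G}$ is a uniformly random $s$-graph. The following implication is used repeatedly:

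$$e\succ f\quad\Longrightarrow\quad e\in\widehat{\mathcal G}\ \text{ or }\ f\notin\widehat{\mathcal G}.\tag{2.1}$$

### 2.2 Comparing Two Edges

Let $\chi(y)$ equal $1$, $1/2$ or $0$ according as $y>0$, $y=0$ or $y<0$. Given the data, $f\succ e$ has probability $\chi(\zeta_f-\zeta_e)$. The next lemma is the observation behind the sign test.

**Lemma 2.1.** *Let $w_1,\dots,w_T\in\{-1,0,1\}$ be independent with $\mathbb Ew_t\le0$. They can be coupled with independent symmetric variables $w_t'\ge w_t$. In particular, $\mathbb E\chi(\sum_tw_t)\le1/2$.*

*Proof.* Independently for each $t$, change the value $-1$ to $1$ with the probability that makes these two values equally likely. The last claim holds because $\chi$ is nondecreasing and $\chi(y)+\chi(-y)=1$. □

**Lemma 2.2** (Feige, 2006). *Let $S$ be a sum of independent nonnegative variables, each with mean at most one. For $\delta>0$,*
$$\mathbb P(S<\mathbb ES+\delta)\ge\min\{\delta/(1+\delta),\,1/13\}.$$

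## 3 Models and Concepts

### 3.1 Models

The data $\mathbf X=(\mathcal G^1,\dots,\mathcal G^T)$ are independent draws from an arbitrary distribution $P$ on graphs. Let $p_e=\mathbb P(e\in\mathcal G^1)$. A *population sparse median* is an $s$-graph $\mathcal G^*$ such that

$$p_e\ge p_f\quad\text{for all }e\in\mathcal G^*,\ f\notin\mathcal G^*.$$

If there are several, the results hold for each fixed choice. By Lemma 2.1,

$$\mathbb P(e\succ f)\ge1/2\quad\text{for all }e\in\mathcal G^*,\ f\notin\mathcal G^*.\tag{3.1}$$

**Remark 3.1.** In the two step procedure of Han et al. (2013), each subject's graph is first estimated from nonparanormal data. If subjects are sampled at random and processed separately, the model applies with $P$ the law of an estimated graph. Its median equals that of the latent graphs if, for example, every edge is misclassified with probability less than half the latent frequency gap at rank $s$. The same is true if all edges share a sensitivity and a specificity whose sum exceeds one. Systematic bias in the first step is not addressed here. Fixed subjects with different distributions are covered by Proposition 5.8.

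### 3.2 Accuracy and Reproducibility

**Definition 3.2.** *Let $\widehat{\mathcal G}'$ be an independent copy of $\widehat{\mathcal G}$. The risk $R_T$, the discrepancy $D_T$, the accuracy $v$ and the reproducibility $\rho$ are given by*

$$R_T=\mathbb E\|\widehat{\mathcal G}-\mathcal G^*\|_H=2s(1-v),\qquad D_T=\mathbb E\|\widehat{\mathcal G}-\widehat{\mathcal G}'\|_H=2s(1-\rho).$$

Thus $v$ is the expected fraction of reported edges that are correct, and $\rho$ is the expected Dice overlap of two studies. The risk after each subject is deleted with probability $\epsilon$ is denoted by

$$R_{T,\epsilon}:=\mathbb ER_N,\qquad N\sim\mathrm{Bin}(T,1-\epsilon).$$

**Definition 3.3.** *A Hamming ball with data dependent center and radius is honest at level $1-\alpha$ if, for every $P$ and every population sparse median $\mathcal G^*$ of $P$, it contains $\mathcal G^*$ with probability at least $1-\alpha$.*

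## 4 Methods

Fix $\alpha\in(0,1)$ and $\epsilon\in\{1/2,1/4,1/8,\dots\}$. Delete each subject independently with probability $\epsilon$, and let $\mathcal A$ be the sparse median of those that remain, with fresh tie breaking. For an $s$-graph $\mathcal B$, put

$$\Delta(\mathcal B):=\mathbb E\big(\|\mathcal A-\mathcal B\|_H\mid\mathbf X\big)=2\sum_{e\in\mathcal B}(1-\widehat\pi_e),\qquad\widehat\pi_e:=\mathbb P(e\in\mathcal A\mid\mathbf X).$$

These quantities depend only on the data. Let $\widetilde{\mathcal G}$ consist of $s$ edges with the largest $\widehat\pi_e$, so that it minimizes $\Delta$. The *subsampling ball* has center $\widetilde{\mathcal G}$ and radius

$$\widehat r:=C_{\alpha,\epsilon}\,\Delta(\widetilde{\mathcal G}),\qquad C_{\alpha,\epsilon}:=16\,(5/\alpha)^{2(1-\epsilon)/\epsilon}.\tag{4.1}$$

**Remark 4.1.** Averaging $\Delta(\mathcal B)$ over the conditional law of $\mathcal A$ gives $\Delta(\widetilde{\mathcal G})\le\sum_e2\widehat\pi_e(1-\widehat\pi_e)$. Up to normalization, the right side is the instability criterion of StARS (Liu et al., 2010), computed here by subsampling subjects.

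A second procedure has small constants, at the cost of using smaller subsamples. Split the subjects into $K\ge2$ fixed folds. In each fold, break ties by adding independent $\mathrm{Unif}(0,1/K)$ variables to the counts, and let $\mathcal A_1,\dots,\mathcal A_K$ be the resulting sparse medians. Ranking the sums of the perturbed counts gives a version of $\widehat{\mathcal G}$. The *fold ball* has center $\widehat{\mathcal G}$ and radius $6|\mathcal U\setminus\mathcal I|$, where $\mathcal U=\bigcup_k\mathcal A_k$ and $\mathcal I=\bigcap_k\mathcal A_k$.

## 5 Theoretical Properties

### 5.1 The Exact Relation

**Theorem 5.1** (Reproducibility and accuracy). *For all $P,d,s$ and $T$,*

$$2\rho-1\le v\le\sqrt\rho.\tag{5.1}$$

*In particular, $R_T\le2D_T$. Conversely, every $(\rho,v)\in[0,1]^2$ satisfying (5.1) is a limit of pairs attained by populations with a unique sparse median.*

*Proof.* Let $\pi_e=\mathbb P(e\in\widehat{\mathcal G})$. Then $sv=\sum_{e\in\mathcal G^*}\pi_e$ and $s\rho=\sum_e\pi_e^2$, so $v^2\le\rho$ by the Cauchy–Schwarz inequality.

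Since both graphs have $s$ edges, missed edges and false edges are equally numerous:

$$\sum_{e\in\mathcal G^*}(1-\pi_e)=\sum_{f\notin\mathcal G^*}\pi_f=R_T/2.$$

Let $e_0$ minimize $\pi_e$ over $\mathcal G^*$, and let $f_0$ maximize $\pi_f$ over its complement. By (2.1),

$$D_T=2\sum_e\pi_e(1-\pi_e)\ \ge\ (\pi_{e_0}+1-\pi_{f_0})R_T\ \ge\ \mathbb P(e_0\succ f_0)\,R_T.\tag{5.2}$$

Together with (3.1), this gives $R_T\le2D_T$, which is the left side of (5.1).

For the converse, let $\mathcal G^*$ consist of $c$ *core* edges and $s-c$ *permanent* edges. The permanent edges are present in every subject. Write $\lambda=c/s$.

First take $T=1$. Let the whole core be present with probability $u\in(0,1)$ and absent otherwise, and let no other edge occur. When the core is absent, the $c$ vacant places are filled at random. As $d\to\infty$,

$$(\rho,v)\to(1-\lambda+\lambda u^2,\ 1-\lambda+\lambda u).$$

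These points are dense in $\{v^2\le\rho\le v\}$.

Next fix $u\in(0,1/2)$ and add $n=\lceil c/u\rceil$ *decoy* edges. Each subject draws a fair bit, which is the indicator of every core edge. Each decoy's indicator is this bit, flipped independently with probability $\eta=T^{-1/2}$. No other edge occurs.

Within a subject, the differences between the decoy indicators and the bit have mean zero, variance $\eta$ and covariance $\eta^2$. As $T\to\infty$, Lindeberg's theorem shows that the $n$ count differences, divided by $\sqrt{\eta T}$, converge to independent standard normal variables. The number of decoys whose count exceeds that of the core therefore converges in law to $\mathrm{Bin}(n,1/2)$.

Now let $c\to\infty$ with $\lambda$ fixed. This binomial variable is at least $c$ with probability tending to one. Hence, in the iterated limit, $\widehat{\mathcal G}$ consists of the permanent edges and $c$ decoys with probability tending to one. By symmetry among the decoys,

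$$(\rho,v)\to(1-\lambda+\lambda u,\ 1-\lambda).$$

These points are dense in $\{v\le\rho\le(1+v)/2\}$. Finally, replace each subject by $\mathcal G^*$ with probability $T^{-2}$. This makes $\mathcal G^*$ the unique median and changes the law of the sample by at most $1/T$ in total variation. □

**Remark 5.2.** An overlap of $0.9$ guarantees an accuracy of $0.8$, whereas an overlap close to $0.5$ is compatible with almost no correct edges. In the second construction the core edges are missed in nearly every study, so (5.1) has no edgewise counterpart. The edges used there can be taken vertex disjoint, so sharpness persists when all subjects have maximum degree one.

### 5.2 Confidence Balls

Theorem 5.1 concerns expectations. A confidence statement must also exclude samples that happen to look stable around a wrong graph, and the wrong graphs are too numerous for a union bound. The next lemma takes its place. It is a Hellinger form of reverse hypercontractivity (compare Mossel et al., 2013), derived here from the inequality of Buzano (1974).

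**Lemma 5.3.** *Let $\mathbf X$ have independent coordinates with finitely many values. Let $\mathbf Y$ be obtained by erasing each coordinate independently with probability $\epsilon=2^{-k}$, $k\ge1$. For every function $\phi(\mathbf Y)\in[0,1]$ and every $x>0$,*

$$\mathbb P\{\mathbb E(\phi\mid\mathbf X)\ge1-x\}\cdot\mathbb P\{\mathbb E(\phi\mid\mathbf X)\le x\}\le(4x)^{\epsilon/(1-\epsilon)}.$$

*Proof.* Write $\|g\|_\epsilon=(\mathbb Eg^\epsilon)^{1/\epsilon}$. It is first shown that nonnegative functions $g_1,g_2$ of $\mathbf X$ satisfy

$$\mathbb E\sqrt{\mathbb E(g_1\mid\mathbf Y)\,\mathbb E(g_2\mid\mathbf Y)}\ \ge\ \sqrt{\|g_1\|_\epsilon\|g_2\|_\epsilon}.\tag{5.3}$$

Suppose there is one coordinate. For any $a$ and $b$, the variable $2\mathbb Ea-a$ has the same second moment as $a$. The Cauchy–Schwarz inequality then gives Buzano's inequality

$$2\,\mathbb Ea\,\mathbb Eb\le\mathbb E(ab)+\sqrt{\mathbb Ea^2\,\mathbb Eb^2}.$$

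Put $c=\mathbb E\sqrt{g_1g_2}$ and $M_q=(\mathbb Eg_1^{q/2}\,\mathbb Eg_2^{q/2})^{1/q}$. For $0<q\le1$, take $a=g_1^{q/2}$ and $b=g_2^{q/2}$, and use the concavity of $y^q$ twice:

$$M_q^q\le\frac{c^q+M_{2q}^q}2\le\Big(\frac{c+M_{2q}}2\Big)^q.$$

Thus $M_q-c\le(M_{2q}-c)/2$. Applying this for $q=1,1/2,\dots,2\epsilon$ gives $M_{2\epsilon}\le(1-\epsilon)c+\epsilon M_2$, which is (5.3) for one coordinate.

For the induction step, let $\mathbf X'$ and $\mathbf Y'$ omit the last coordinate. Define $h_i(\mathbf X')=\|g_i(\mathbf X',\cdot)\|_\epsilon$, with the norm taken over the last coordinate. The functional $\|\cdot\|_\epsilon$ is concave on nonnegative functions, so

$$\big\|\mathbb E\{g_i(\mathbf X',\cdot)\mid\mathbf Y'\}\big\|_\epsilon\ge\mathbb E(h_i\mid\mathbf Y').$$

Apply the one coordinate case conditionally on $\mathbf Y'$. The left side of (5.3) is then at least $\mathbb E\sqrt{\mathbb E(h_1\mid\mathbf Y')\mathbb E(h_2\mid\mathbf Y')}$. Since $\|h_i\|_\epsilon=\|g_i\|_\epsilon$, (5.3) follows by induction.

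Now let $g_1,g_2$ be the indicators of the two events in the lemma. Their probabilities $a_1,a_2$ may be assumed positive. Put $f_i=\mathbb E(g_i\mid\mathbf Y)/a_i$. Then $\mathbb Ef_i=1$, $\mathbb E\{(1-\phi)f_1\}\le x$ and $\mathbb E(\phi f_2)\le x$. By (5.3) and the Cauchy–Schwarz inequality,

$$(a_1a_2)^{\frac{1-\epsilon}{2\epsilon}}\le\mathbb E\sqrt{f_1f_2}=\mathbb E\big(\phi\sqrt{f_1f_2}\big)+\mathbb E\big\{(1-\phi)\sqrt{f_1f_2}\big\}\le2\sqrt x.$$

Raising both sides to the power $2\epsilon/(1-\epsilon)$ proves the lemma. □

**Theorem 5.4** (Honesty and adaptivity). *For all $P,d,s$ and $T$, with probability at least $1-\alpha$,*

$$\|\mathcal B-\mathcal G^*\|_H\le C_{\alpha,\epsilon}\,\Delta(\mathcal B)\quad\text{simultaneously for all $s$-graphs }\mathcal B.\tag{5.4}$$

*In particular, (5.4) applies to $\widehat{\mathcal G}$, and the subsampling ball is honest. Its radius satisfies*

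$$\mathbb E\widehat r\le C_{\alpha,\epsilon}\,R_{T,\epsilon}\quad\text{for every }P.\tag{5.5}$$

*Proof.* Inequality (5.5) holds because $\Delta(\widetilde{\mathcal G})\le\Delta(\mathcal G^*)$ and $\mathbb E\Delta(\mathcal G^*)=R_{T,\epsilon}$. For (5.4), set $x=4/C_{\alpha,\epsilon}<1/2$ and $\gamma=\alpha/5$. The bound in Lemma 5.3 then equals $\gamma^2$.

*Step 1: replacing a graph by one wrong pair.* This step uses the min-wise hashing of Broder (1997). Let $\sigma$ be an ordering of all possible edges. For an $s$-graph $\mathcal B\ne\mathcal G^*$, define its *label* $\psi_\sigma(\mathcal B)=(e,f)$, where $e$ is the first element of $\mathcal G^*\setminus\mathcal B$ and $f$ is the first element of $\mathcal B\setminus\mathcal G^*$. Give $\mathcal G^*$ a separate null label. For fixed $\sigma$ and each non-null label $\ell$, define the event

$$S_{\sigma,\ell}=\big\{\mathbb P(\psi_\sigma(\mathcal A)=\ell\mid\mathbf X)\ge1-x\big\}.$$

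These events are disjoint in $\ell$. Let $S_\sigma$ be their union.

Under a uniformly random $\sigma$, two sets fail to have the same first element only if the first element of their union lies in their symmetric difference. Apply this to both entries of the label. If $m=|\mathcal B\setminus\mathcal G^*|\ge1$, then

$$\mathbb P_\sigma\{\psi_\sigma(\mathcal A)\ne\psi_\sigma(\mathcal B)\}\le\frac{|(\mathcal A\triangle\mathcal B)\cap\mathcal G^*|}m+\frac{|(\mathcal A\triangle\mathcal B)\setminus\mathcal G^*|}m=\frac{\|\mathcal A-\mathcal B\|_H}m.$$

Suppose that (5.4) fails at $\mathbf X$ for some $\mathcal B$. Then $m\ge1$ and $\Delta(\mathcal B)/m<x/2$. By Markov's inequality, at least half of the orderings satisfy $\mathbb P\{\psi_\sigma(\mathcal A)\ne\psi_\sigma(\mathcal B)\mid\mathbf X\}\le x$. For these orderings $S_\sigma$ occurs. Hence

$$\mathbb P\{(5.4)\text{ fails}\}\le2\max_\sigma\mathbb P(S_\sigma).\tag{5.6}$$

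Fix $\sigma$ from now on.

*Step 2: each label is unlikely to be stable.* Let $\ell=(e,f)$ and $w_t=I(f\in\mathcal G^t)-I(e\in\mathcal G^t)$, so that $\mathbb Ew_t\le0$. Let $J$ be the random set of retained subjects, and put $h(w)=\mathbb E_J\,\chi(\sum_{t\in J}w_t)$. The label $\ell$ can occur only if $f\succ e$ in the subsample. Thus $S_{\sigma,\ell}$ implies $h(w)\ge1-x$.

The function $h$ is nondecreasing in each coordinate, and $h(-w)=1-h(w)$. With $w'$ from Lemma 2.1,

$$\mathbb P(S_{\sigma,\ell})\le\mathbb P\{h(w')\ge1-x\}=\mathbb P\{h(w')\le x\}.$$

Lemma 5.3, applied to $w'$, bounds the product of the last two probabilities by $\gamma^2$. Therefore $\mathbb P(S_{\sigma,\ell})\le\gamma$.

*Step 3: all labels together.* Assign the non-null labels one at a time to two groups, always choosing the group whose events $S_{\sigma,\ell}$ have the smaller total probability so far. By Step 2, the final totals satisfy $|a_1-a_2|\le\gamma$.

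Let $\phi(\mathbf Y)$ be the probability, given the subsample, that $\psi_\sigma(\mathcal A)$ belongs to the first group. Then $\mathbb E(\phi\mid\mathbf X)\ge1-x$ on the events of the first group, and $\mathbb E(\phi\mid\mathbf X)\le x$ on those of the second. Lemma 5.3 gives $a_1a_2\le\gamma^2$. Consequently,

$$\mathbb P(S_\sigma)^2=(a_1-a_2)^2+4a_1a_2\le5\gamma^2.$$

By (5.6), the failure probability is at most $2\sqrt5\,\gamma<\alpha$. □

The fold ball has a more elementary justification, in the spirit of Kuchibhotla et al. (2024).

**Proposition 5.5.** *The fold ball is honest at level $1-2^{2-K}$. Moreover, $R_{2T}\le3D_T$, so the expected split-half distance also controls the risk of the full sample median.*

*Proof.* Condition on $\mathcal A_1$. Pair the $m$ edges $e_i$ of $\mathcal G^*\setminus\mathcal A_1$ with the $m$ edges $f_i$ of $\mathcal A_1\setminus\mathcal G^*$. By (3.1), a given pair satisfies $f_i\succ e_i$ in all the other folds with probability at most $2^{1-K}$. By Markov's inequality, with probability at least $1-2^{2-K}$, at most $m/2$ pairs do so. Each remaining pair has a member in $\mathcal U\setminus\mathcal I$ by (2.1). On this event $m\le2|\mathcal U\setminus\mathcal I|$.

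Every edge of $\mathcal I$ precedes every edge outside $\mathcal U$ in each fold, and hence in the full sample. Therefore $\widehat{\mathcal G}\subseteq\mathcal U$ or $\widehat{\mathcal G}\supseteq\mathcal I$, and

$$|\widehat{\mathcal G}\setminus\mathcal A_1|\le\max\{|\mathcal U\setminus\mathcal A_1|,|\mathcal A_1\setminus\mathcal I|\}\le|\mathcal U\setminus\mathcal I|.$$

The triangle inequality gives the first claim. For two folds of size $T$, the middle term equals $|\mathcal A_1\setminus\mathcal A_2|$. Hence $R_{2T}\le D_T+R_T\le3D_T$. □

### 5.3 Optimality

The deletion of subjects in (5.5) and the growth of $C_{\alpha,\epsilon}$ are both unavoidable.

**Theorem 5.6** (Price of adaptation). *Fix $\alpha<1/4$, $\epsilon\in(0,1)$ and $d,s$ with $2s\le\binom d2$. Put $\tau=\Phi^{-1}(1-2\alpha)$. Suppose that, for arbitrarily large $T$, some ball is honest at level $1-\alpha$ and has expected radius at most $CR_{T,\epsilon}$ for every $P$. Then*

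$$C\ge\frac12\exp\Big(\frac{1-\epsilon}{\epsilon}\cdot\frac{\tau^2}2\Big).$$

*With $R_T$ in place of $R_{T,\epsilon}$, no finite $C$ is possible.*

*Proof.* Let $\mathcal B_1$ and $\mathcal B_2$ be disjoint $s$-graphs. Let a subject equal $\mathcal B_1$ with probability $q$ and $\mathcal B_2$ otherwise. At $q=1/2$ both are medians. The ball then contains both, and so has radius at least $s$, with probability at least $1-2\alpha$.

Take $q=1/2+z/(2\sqrt T)$ with $z>0$. The likelihood ratio against $q=1/2$ increases with the number of copies of $\mathcal B_1$. After standardization, this number converges to $N(0,1)$ under $1/2$ and to $N(z,1)$ under $q$. By the Neyman–Pearson lemma, the radius under $q$ is at least $s$ with probability at least $\Phi(\tau-z)-o(1)$. The central limit theorem also gives $R_{T,\epsilon}\to2s\,\Phi(-z\sqrt{1-\epsilon})$. Hence

$$2C\ge\frac{\Phi(\tau-z)}{\Phi(-z\sqrt{1-\epsilon})}.$$

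Choose $z=\tau/\epsilon$, so that $0\le z-\tau\le z\sqrt{1-\epsilon}$. Since $\Phi(-y)e^{y^2/2}$ is decreasing, the ratio is at least

$$\exp\Big\{\frac{z^2(1-\epsilon)-(z-\tau)^2}2\Big\}=\exp\Big\{\frac{\tau^2(1-\epsilon)}{2\epsilon}\Big\}.$$

For $\epsilon=0$ the ratio tends to infinity as $z\to\infty$. □

As $\alpha\to0$, one has $\tau^2/2\sim\log(1/\alpha)$. For $\epsilon=2^{-k}$, Theorems 5.4 and 5.6 therefore place the best constant $C^*$ in the range

$$1-o(1)\ \le\ \frac{\log C^*}{\frac{1-\epsilon}\epsilon\log\frac1\alpha}\ \le\ 2+o(1).$$

In a standard class of models, the benchmark in (5.5) cannot be improved by changing the estimator. Suppose that

$$P(\mathcal G)=H(|\mathcal G|)\prod_{e\in\mathcal G}\theta_e,\qquad\theta_e>0,\tag{5.7}$$

for some function $H\ge0$, and that the median is unique. This includes independent edges with probabilities in $(0,1)$, logistic models with a random subject effect, and independent edges conditioned on their total number. Let $R_n^*$ be the minimax risk of $s$-graph valued estimators that use $n$ subjects and know $P$ up to a permutation of the $\theta_e$.

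**Corollary 5.7.** *Under (5.7), if $T\ge n/(1-2\epsilon)$ with $\epsilon\le1/4$, then*

$$\mathbb E\widehat r\le C_{\alpha,\epsilon}\big(R_n^*+2s\,e^{-\epsilon T/3}\big).$$

*Fix $\alpha$. Along any sequence of such models with $n\to\infty$ and $R^*_n=o(s)$, an honest ball with expected radius $o(s)$ is obtained from $(1+o(1))n$ subjects.*

*Proof.* The identity $R_n=R_n^*$ is a case of a classical result (Bahadur and Goodman, 1952; Eaton, 1967), whose argument is recalled. Put the uniform prior on permutations of the $\theta_e$. Under (5.7) the median consists of the $s$ edges with the largest $\theta_e$.

Suppose $\zeta_e\ge\zeta_f$, and consider an assignment in which $e$ belongs to the median and $f$ does not. Its likelihood is $(\theta_e/\theta_f)^{\zeta_e-\zeta_f}\ge1$ times that of the assignment with these two parameters exchanged. Posterior inclusion probabilities are therefore ordered as the counts are, and $\widehat{\mathcal G}$ is a Bayes estimator. Its risk is the same for all permutations, so it is minimax.

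In particular, $R_n$ is nonincreasing in $n$. By Chernoff's bound, more than $2\epsilon T$ subjects are deleted with probability at most $e^{-\epsilon T/3}$. The displayed inequality now follows from (5.5). For the last claim, let $\epsilon\to0$ sufficiently slowly. □

### 5.4 Other Medians

The first result below allows subjects with different distributions, as in Han et al. (2013), and also integer edge weights. The copy $\widehat{\mathcal G}'$ then corresponds to measuring the same subjects again.

**Proposition 5.8.** *Let the subjects be independent, not necessarily identically distributed, with edge weights $W_e^t\in\{0,\dots,L\}$. Define $\widehat{\mathcal G}$ by ranking $\zeta_e=\sum_tW^t_e$, and $\mathcal G^*$ by ranking $\mathbb E\zeta_e$. Then*

$$R_T\le\max\{4L+2,\,26\}\,D_T.$$

*For $L>2$ the constant cannot be less than $L/4$. In particular, no constant works for real weights.*

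*Proof.* Let $e\in\mathcal G^*$ and $f\notin\mathcal G^*$. Apply Lemma 2.2 to the variables $(W_f^t-W_e^t+L)/(2L)$ with $\delta=1/(2L)$. With probability at least $\min\{1/(2L+1),1/13\}$, the integer $\zeta_f-\zeta_e$ is less than one, and hence nonpositive. So $\mathbb P(e\succ f)$ is at least half this number, and (5.2) applies.

For the lower bound take $T=s=1$. Let $W_f=1$, let $W_e=L$ with probability $2/L$ and zero otherwise, and let all other weights vanish. Then $R_1=2(1-2/L)$ and $D_1=(8/L)(1-2/L)$. □

Sparsity of a graphical model is often measured by its maximum degree. Imposing this constraint on the median destroys the guarantee.

**Proposition 5.9.** *Let $d=4k+2$ and $s=d/2$, and let both medians be taken over $s$-graphs of maximum degree one, with uniform tie breaking. For all large $k$ and every $T\ge1$, there is a population with independent edges and a unique median such that $R_T\ge d/2$ and $D_T\le11$.*

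*Proof.* Join two nodes $a$ and $b$ by $k+1$ internally disjoint paths. Path $0$ has $2k$ interior nodes, and each other path has two. This graph has exactly $k+1$ perfect matchings $\mathcal M_0,\dots,\mathcal M_k$, where $\mathcal M_i$ covers $a$ and $b$ within path $i$. For distinct $i,j\ge1$,

$$\|\mathcal M_i-\mathcal M_j\|_H=6,\qquad\|\mathcal M_i-\mathcal M_0\|_H=2k+4.$$

Let $e_i$ be the edge of path $i$ at $a$. In each subject, include the $e_i$ independently, with probability $1/2+\eta$ for $i=0$ and $1/2$ otherwise. All other path edges are always present, and no further edges occur.

The total count of $\mathcal M_i$ is $(s-1)T+\zeta_{e_i}$. Any other perfect matching of the $d$ nodes contains an edge that never occurs, so its total is at most $(s-1)T$. Hence $\mathcal M_0$ is the unique population median for $\eta>0$.

At $\eta=0$, all $\zeta_{e_i}$ vanish with probability at most $2^{-k-1}$. Conditionally on the opposite event, the sample median is uniform on $\mathcal M_0,\dots,\mathcal M_k$. Thus, at $\eta=0$,

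$$\mathbb E\|\widehat{\mathcal G}-\mathcal M_0\|_H\ge\frac{k(2k+4)}{k+1}(1-2^{-k-1})>2k+1,\qquad D_T\le6+\frac{2(2k+4)}{k+1}+d\,2^{-k}<11$$

for large $k$. By continuity, both strict inequalities persist for small $\eta>0$. □

## 6 Applications

Han et al. (2013) compare diagnostic groups by counting the edges on which their sparse medians differ. The next result determines how much of this count can be due to sampling.

**Corollary 6.1.** *Let $\widehat{\mathcal G}_1,\widehat{\mathcal G}_2$ be the sample sparse medians of two populations, with medians $\mathcal G_1^*,\mathcal G_2^*$ and discrepancies $D^{(1)},D^{(2)}$. Then*

$$\Big|\,\mathbb E\|\widehat{\mathcal G}_1-\widehat{\mathcal G}_2\|_H-\|\mathcal G_1^*-\mathcal G_2^*\|_H\Big|\le2\big(D^{(1)}+D^{(2)}\big).$$

*The constant $2$ is sharp, even when the two populations have the same unique median.*

*Proof.* The inequality follows from Theorem 5.1 and the triangle inequality. For sharpness, use the decoy construction twice, with $s=2c$ and $u\uparrow1/2$. Let the core of each population be the permanent set of the other, and let their decoys be disjoint. The medians coincide. In the limit, the expected distance between the estimates is $(4+o(1))c$, while each discrepancy is $(1+o(1))c$. □

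A between-group distance can therefore be nearly four times the average within-group discrepancy when the medians are identical. In expectation, any larger ratio proves a difference. For a single dataset, rejecting equality when two honest balls are disjoint gives a test of level $2\alpha$.

As an illustration of scale, the rank-based medians of male and female controls in Table 1 of Han et al. (2013) have 979 and 975 edges, of which 876 are shared. The overlap is about $0.90$. If this were the value of $\rho$ for one population, Theorem 5.1 would place the accuracy between $0.79$ and $0.95$. The two strata are not true replicates, so these figures are not a confidence statement about that study.

## 7 Discussion

For sparse median graphs, the risk and the discrepancy between replications are equivalent up to a factor of two, and instability under subsampling bounds the realized error. The proofs use only that the data are binary and that the $s$ most frequent items are reported. They apply equally to the $s$ most frequently mutated genes in a cohort, or to the $s$ most accurate of a fixed set of classifiers on a common test set.

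The constant in (4.1) is large, being $400/\alpha^2$ for half samples. Theorem 5.6 shows that polynomial growth in $1/\alpha$ is inherent in the guarantee (5.5), and the fold ball is likely to be more useful at conventional levels. The factor of two between the upper and lower exponents remains open. It is also not known whether a bound $R_T\le CD_T$ holds for median spanning trees.
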